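\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\hat}{\widehat}

\title{$M$-estimators of multivariate scatter in high dimension,\\ for arbitrary distributions}
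\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the finite-sample accuracy of Tyler's $M$-estimator of scatter without assuming ellipticity, moments or concentration. The observations may be matrices, so symmetrized estimators of arbitrary order and $t$-estimators of location and scatter with integer degrees of freedom are included. In dimension $q$ the estimator obeys its classical linear expansion in operator norm once the sample size $n$ is large compared with $\gamma^{-2}q\log^3q$, where $\gamma$ is the smallest eigenvalue of the population Hessian. Its error is then $O(\gamma^{-1}\sqrt{q\log q/n})$, which is minimax optimal up to a constant. We also obtain confidence regions which are valid for every sample size and every distribution at which the functional exists. Under a weak tail condition, symmetrization of order $\log q$ makes $\gamma$ a constant, and no smaller order does. Finally, the estimating equations of general $M$-estimators converge in trace norm at the rate $\sqrt{q/n}$, uniformly over all scatter matrices and all distributions.
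\end{abstract}

\tableofcontents

\section{Introduction}

Affine equivariant $M$-estimators of scatter go back to Maronna (1976) and Tyler (1987). They were designed for elliptically symmetric distributions, but they are often applied precisely because the data are not elliptical. Invariant coordinate selection and independent component analysis, for instance, extract information from the differences between scatter functionals (Tyler et al., 2009).

For fixed dimension $q$, a theory without ellipticity is given by D\"umbgen, Pauly and Schweizer (2015), henceforth DPS. They consider a distribution $Q$ of positive semidefinite $q\times q$ matrices $M$ and define Tyler's functional $\bSigma(Q)$ by the equation
\begin{equation}\label{eq:fp}
\Sigma \ = \ \Psi(\Sigma,Q) \ := \ q\int \frac{M}{\tr(\Sigma^{-1}M)}\,Q(dM).
\end{equation}
The choice $M=XX^\top$ with a random vector $X$ gives Tyler's original functional. Taking for $M$ the sample covariance matrix of $k$ observations gives the symmetrization of order $k$. DPS prove consistency and a linear expansion of the plug-in estimator for every $Q$ at which the functional exists. These are limit theorems, and they do not say how large the sample size $n$ has to be. Since there are about $q^2/2$ parameters and no regularity assumptions, one might expect that $n\gg q^2$ is needed.

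The published results in high dimension concern special models. D\"umbgen (1998) derived a linear expansion which is uniform in $q$ and applied it under elliptical symmetry. Finite-sample bounds for elliptical distributions are due to Soloveychik and Wiesel (2015), Franks and Moitra (2020) and, with the optimal rate $\sqrt{q/n}$, Lau and Ramachandran (2025). Couillet et al.\ (2014), Zhang et al.\ (2016) and Romanov et al.\ (2023) compare $M$-estimators with sample covariance matrices under ellipticity, independence with moment conditions, or concentration of quadratic forms.

In the present paper the distribution is arbitrary. It enters only through two numbers from the classical asymptotics, the smallest eigenvalue $\gamma\in(0,1]$ of the Hessian and the norm $v\le q/\gamma^2$ of the second moment of the influence function $Z$. For $k=1$ and $\bSigma(Q)=I$, our main result (Theorem~\ref{thm:main}) says that with high probability,
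\[
\Bigl\|\log\hat\Sigma-\frac1n\sum_{i=1}^nZ(M_i)\Bigr\| \ \ll \ \sqrt{\frac{(v+q)\log q}{n}}
\qquad\text{as soon as}\qquad n \ \gg \ \frac{q\log^3q}{\gamma^2}.
\]
For vector data this determines the error at each single distribution up to a factor $\sqrt{\log q}$, after one more logarithm in the sample size. It also shows that Tyler's estimator is minimax optimal among distributions with a given lower bound on $\gamma$.

The closest tools in the literature are the scaling theorems of Kwok et al.\ (2019) and Lau and Ramachandran (2025), which Franks and Moitra (2020) first linked to this problem. They bound the solution in terms of a residual $\eps$ and an expansion parameter by following a gradient flow. With a spectral gap $\gamma$, the condition of Kwok et al.\ is $\gamma^2\gtrsim\eps\log q$. Here this would require $n\gtrsim\gamma^{-4}q\log^3q$, lose a factor $\log q$ in the error, and give no linear expansion. We argue differently: a solution of \eqref{eq:fp} and its inverse are both almost subharmonic for one Markov operator, and Doeblin's argument converts these two one-sided statements into a two-sided bound. This works up to $\gamma\gtrsim\eps\log q$.

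Three limitations should be stated. The required sample size exceeds our lower bound by a factor $\log^2q$. The operator norm results cover Tyler-type and $t$-functionals, not all loss functions. And for arbitrarily small $\gamma$ we obtain only a bound in trace norm.

Section~\ref{sec:setting} introduces the setting. Section~\ref{sec:stab} contains two deterministic stability results, from which Section~\ref{sec:main} derives the main theorem, lower bounds and confidence regions. Section~\ref{sec:symm} shows what is gained by symmetrizations of order $k\ge3$, which DPS proposed to try. Section~\ref{sec:ulln} gives a uniform law of large numbers for general loss functions in which $\gamma$ does not appear. All proofs are collected in Section~\ref{sec:proofs}.

\paragraph{Notation}
Throughout, $q\ge2$ and $I$ is the $q\times q$ identity. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norm, $\langle A,B\rangle:=\tr(A^\top B)$, $\bar A:=\tr(A)/q$, and $\preceq$ for the Loewner order. The set of nonzero positive semidefinite matrices is $\Y$, and $\W_0$ is the space of symmetric matrices with trace $0$. Positive definite matrices are compared by Hilbert's projective metric
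\[
d(\Sigma,\Sigma') \ := \ \log\frac{\lambda_{\max}(\Sigma^{-1}\Sigma')}{\lambda_{\min}(\Sigma^{-1}\Sigma')}.
\]
If $\det S=1$, then $\|\log S\|\le d(I,S)\le2\|\log S\|$. The letters $c,C$ denote positive universal constants which may change from line to line.

\section{Tyler's functional and its spectral gap}\label{sec:setting}

\subsection{Definitions and basic properties}

For a linear subspace $\V$ of $\R^q$ let $\M(\V):=\{M\in\Y:M\R^q\subset\V\}$. Let $\QQ$ be the set of distributions $Q$ on $\Y$ with
\[
Q(\M(\V)) \ < \ \dim(\V)/q\quad\text{whenever}\quad 1\le\dim(\V)<q .
\]
By Theorem~4.9 of DPS, equation \eqref{eq:fp} has a unique solution $\bSigma(Q)$ with determinant $1$ if, and only if, $Q\in\QQ$. For nonsingular $B$ let $Q_B$ be the law of $B^{-1}MB^{-\top}$, where $M\sim Q$. Then $\bSigma(Q_B)$ is proportional to $B^{-1}\bSigma(Q)B^{-\top}$.

We always write $U:=M/\tr(M)$. For any distribution $Q$ on $\Y$ and symmetric $A$ let
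\[
\Phi_QA \ := \ q\int\tr(AU)\,U\,Q(dM),\qquad H_QA \ := \ A-\Phi_QA .
\]
The operator $\Phi_Q$ is self-adjoint and positive semidefinite, and it preserves the Loewner order. We call $Q$ \emph{standardized} if $\Phi_QI=I$, that is, if $I$ solves \eqref{eq:fp}. In that case $\Phi_Q$ preserves traces, $\|\Phi_QA\|\le\|A\|$, and
\begin{equation}\label{eq:hess}
\langle A,H_QA\rangle \ = \ q\int\bigl(\tr(A^2U)-\tr(AU)^2\bigr)\,Q(dM) \ \ge \ 0 .
\end{equation}
Thus $H_Q$ is the Hessian operator of DPS, Section~5.4, where it is shown to be positive definite on $\W_0$ if $Q\in\QQ$.

\begin{Definition}[Spectral gap and mixing time]
Let $Q$ be standardized. Its \emph{spectral gap} $\gamma(Q)\in[0,1]$ is the smallest eigenvalue of $H_Q$ on $\W_0$. Its \emph{mixing time} $\tau(Q)$ is the infimum of all integers $t\ge1$ such that
\[
\Phi_Q^tA \ \succeq \ (\bar A/2)\,I\quad\text{for all} \ A\succeq0 .
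\]
For general $Q\in\QQ$ we set $\gamma(Q):=\gamma(Q_B)$ and $\tau(Q):=\tau(Q_B)$ with $B:=\bSigma(Q)^{1/2}$.
\end{Definition}

\begin{Lemma}\label{lem:taugamma}
If $Q$ is standardized or belongs to $\QQ$, then
\[
\frac1{2\gamma(Q)} \ \le \ \tau(Q) \ \le \ \Bigl\lceil\frac{\log(2q)}{\gamma(Q)}\Bigr\rceil .
\]
\end{Lemma}

For standardized $Q\in\QQ$, the influence function and its size are
\[
Z(M) \ := \ H_Q^{-1}(qU-I) \ \in \ \W_0,\qquad v(Q) \ := \ \Bigl\|\int Z^2\,dQ\Bigr\| .
\]

\begin{Lemma}\label{lem:Z}
With $\gamma=\gamma(Q)$ and $v=v(Q)$,
\[
(1-\gamma)/\gamma^2 \ \le \ v \ \le \ q/\gamma^2
\qquad\text{and}\qquad
\sup_{M\in\Y}\|Z(M)\| \ \le \ q+\sqrt{qv}.
\]
If $M$ has rank one almost surely, then $v\ge q-1$.
\end{Lemma}

So a small gap is a real obstacle: it forces a large asymptotic variance.

\paragraph{The sampling scheme}
Let $X_1,\dots,X_n$ be independent and identically distributed in some measurable space, and let $1\le k\le n$. Let $M(x_1,\dots,x_k)$ be a symmetric measurable kernel such that the law $Q$ of $M(X_1,\dots,X_k)$ is concentrated on $\Y$. We write $M_J$ for the kernel evaluated at $(X_j)_{j\in J}$ and set
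\[
\hat Q \ := \ \binom nk^{-1}\sum_{\#J=k}\delta_{M_J},\qquad
\hat\Sigma \ := \ \bSigma(\hat Q),\qquad m \ := \ \lfloor n/k\rfloor .
\]

\subsection{Examples}

\begin{Example}[Symmetrizations]
Let $X_i\sim P$ on $\R^q$. The kernel $xx^\top$ yields $Q=:Q^1(P)$ and Tyler's (1987) estimator. For $k\ge2$, the sample covariance matrix of $x_1,\dots,x_k$ yields $Q=:Q^k(P)$ and the symmetrized estimator of order $k$. The case $k=2$ is D\"umbgen's (1998) estimator.
\end{Example}

\begin{Example}[Multivariate $t$-functionals]
For an integer $\nu\ge1$ let $y:=(x^\top,1)^\top$, and let $M(x):=yy^\top\oplus I_{\nu-1}$, a block diagonal matrix of size $q+\nu$. Up to a scalar, any solution of \eqref{eq:fp} in dimension $q+\nu$ has the form $\Gamma\oplus I_{\nu-1}$. The first block of \eqref{eq:fp} reads
\[
\Gamma \ = \ \int\frac{(q+\nu)\,yy^\top}{y^\top\Gamma^{-1}y+\nu-1}\,P(dx),
\]
and the second block follows from the first one by taking traces. This is the equation of Kent and Tyler (1991) for the $t_\nu$-functional of location and scatter; see DPS, Section~7. Hence all results below apply to these functionals, with $q+\nu$ in place of $q$.
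\end{Example}

\begin{Example}[Two explicit gaps]
If $P$ is spherically symmetric with $P(\{0\})=0$, then $\gamma(Q^1(P))=q/(q+2)$; see DPS, Section~6.3. More generally, let $U=uu^\top$ with a unit vector $u$ whose law is invariant under permutations and sign changes, and let $\kappa:=1-\Ex\sum_iu_i^4$. Then $\Phi_Q$ multiplies traceless diagonal matrices by $q\Ex(u_1^4-u_1^2u_2^2)$ and off-diagonal matrices by $2q\Ex(u_1^2u_2^2)$, so
\[
\gamma(Q) \ = \ \min\Bigl\{\frac{q\kappa}{q-1},\,1-\frac{2\kappa}{q-1}\Bigr\}.
\]
This covers $Q^2(P)$ when $P$ has independent coordinates with a common continuous law. If the tails of that law vary regularly with index $a\in(0,2)$, then $\kappa\to a/2$ as $q\to\infty$ (Fuchs et al., 2002). The gap stays away from $0$, although quadratic forms do not concentrate and the mean need not exist.
\end{Example}

\section{Stability of the fixed-point equation}\label{sec:stab}

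The first result bounds the distance of an approximate solution from the exact one. It is global, in that $\Sigma$ is not assumed to be near $\bSigma(Q)$.

\begin{Theorem}[Approximate solutions]\label{thm:stab}
Let $Q\in\QQ$, $\eps\ge0$, and let $\Sigma$ be positive definite with $(1-\eps)\Sigma\preceq\Psi(\Sigma,Q)\preceq(1+\eps)\Sigma$. Then
\[
\exp\bigl(-d(\Sigma,\bSigma(Q))\bigr) \ \ge \ 1-4\tau(Q)\eps .
\]
\end{Theorem}

In the second result, existence of $\bSigma(Q)$ is part of the conclusion. The matrix-valued framework is convenient here even for vector data, because a nearly standardized distribution becomes exactly standardized when a single matrix is added to it.

\begin{Proposition}[Existence and linearization]\label{prop:lin}
Let $Q$ be any distribution on $\Y$, let $D:=\Phi_QI-I$, and let $\eps>0$ satisfy $\|D\|\le\eps$. Then
\[
\tilde Q \ := \ (1+\eps)^{-1}\bigl(Q+\eps\,\delta_{\eps I-D}\bigr)
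\]
is standardized. Suppose that $\tau:=\tau(\tilde Q)\le1/(80\eps)$. Then $Q\in\QQ$,
\[
d(I,\bSigma(Q)) \ \le \ 16\tau\eps,\qquad\gamma(Q) \ \ge \ \gamma(\tilde Q)/4,
\]
and for any $L\in\W_0$,
\[
\|\log\bSigma(Q)-L\| \ \le \ 4\tau\,\|H_QL-D\|+92\,\tau\eps\,\|L\| .
\]
\end{Proposition}

\section{Linear expansion, optimality and confidence regions}\label{sec:main}

\subsection{The main result}

By equivariance we may assume that $Q$ is standardized. The linear term in Theorem~6.4 of DPS is then
\[
L \ := \ \int Z\,d\hat Q .
\]

\begin{Theorem}[Linear expansion in arbitrary dimension]\label{thm:main}
Let $Q\in\QQ$ be standardized, $\gamma=\gamma(Q)$ and $v=v(Q)$. For $\alpha\in(0,1)$ let
\[
\ell:=\log\frac{2q}\alpha,\qquad
\sigma:=\sqrt{\frac{(v+q)\ell}m},\qquad
\Delta:=\frac{k+\log q}{\gamma}\sqrt{\frac{q\ell}m}.
\]
If $\Delta\le c$, then with probability at least $1-\alpha$ we have $\hat Q\in\QQ$, $\gamma(\hat Q)\ge\gamma/16$,
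\[
\|L\| \ \le \ C\sigma\qquad\text{and}\qquad\|\log\hat\Sigma-L\| \ \le \ C\Delta\sigma .
\]
In particular, for any $Q\in\QQ$ with $\Delta\le c$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:rate}
d\bigl(\hat\Sigma,\bSigma(Q)\bigr) \ \le \ \frac C\gamma\sqrt{\frac{kq\log(2q/\alpha)}n}.
\end{equation}
\end{Theorem}

\subsection{Optimality}

\begin{Theorem}[Lower bounds]\label{thm:lower}
Let $k=1$ and $Q=Q^1(P)$.

\noindent\textbf{(i)} \ If $Q\in\QQ$ is standardized and $n\ge C\gamma(Q)^{-2}q\log^4(2q)$, then
\[
\Pr\bigl(\hat Q\in\QQ, \ \|\log\hat\Sigma\|\ge4^{-1}\sqrt{v(Q)/n}\bigr) \ \ge \ 1/10 .
\]

\noindent\textbf{(ii)} \ Let $n\ge1$ and $0<\gamma\le1/16$, and let $\check\Sigma$ be any positive definite estimator based on $X_1,\dots,X_n$. There is a distribution $P$ with $Q\in\QQ$ and $\gamma(Q)\ge\gamma$ such that
\[
\Pr\Bigl(d\bigl(\check\Sigma,\bSigma(Q)\bigr)\ge c\min\Bigl\{1,\frac1\gamma\sqrt{\frac{q\log q}n}\Bigr\}\Bigr) \ \ge \ \frac14 .
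\]
\end{Theorem}

Since $v\ge q-1$ for vector data, part~(i) and Theorem~\ref{thm:main} place the error at every such distribution between $c\sqrt{v/n}$ and $C\sqrt{v\log q/n}$. Part~(ii) shows that \eqref{eq:rate} is the exact minimax rate for $k=1$ and fixed $\alpha$, and that uniform consistency requires $n\gg\gamma^{-2}q\log q$. In particular, the logarithm which Lau and Ramachandran (2025) remove for elliptical distributions cannot be removed in general.

\subsection{Distribution-free confidence regions}

The gap $\gamma(Q)$ is unknown in practice, but its empirical version may be used instead, with no condition on the sample size.

\begin{Theorem}[Confidence regions]\label{thm:conf}
Let $Q\in\QQ$, $\alpha\in(0,1)$, $\ell=\log(2q/\alpha)$ and $\eps_\alpha:=\sqrt{2q\ell/m}+2q\ell/(3m)$. With probability at least $1-\alpha$, either $\hat Q\notin\QQ$ or
\[
\exp\bigl(-d(\hat\Sigma,\bSigma(Q))\bigr) \ \ge \ 1-4\tau(\hat Q)\eps_\alpha
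\ \ge \ 1-4\Bigl\lceil\frac{\log(2q)}{\gamma(\hat Q)}\Bigr\rceil\eps_\alpha .
\]
\end{Theorem}

This defines an equivariant confidence ball around $\hat\Sigma$, which is taken to be the whole parameter space if $\hat Q\notin\QQ$. Its computation requires one eigenvalue. It yields simultaneous bounds for all ratios $a^\top\bSigma(Q)a/b^\top\bSigma(Q)b$. On the event in Theorem~\ref{thm:main}, its radius exceeds the right-hand side of \eqref{eq:rate} by a factor of at most $C\log(2q)$.

\section{Symmetrizations of logarithmic order}\label{sec:symm}

The next result shows that symmetrization of high order creates a spectral gap. No symmetry, independence or anti-concentration is required of $P$.

\begin{Theorem}[Symmetrization creates a gap]\label{thm:symm}
Let $X\sim P$, where $P$ has no atoms, mean $\mu$ and nonsingular covariance matrix $\Gamma$, and let $Y:=\Gamma^{-1/2}(X-\mu)$. Suppose that for some $R\ge1$ and $0<\delta\le1/400$,
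\begin{equation}\label{eq:UI}
\bigl\|\Ex\bigl(YY^\top1_{[\|Y\|^2>Rq]}\bigr)\bigr\| \ \le \ \delta .
\end{equation}
If $k\ge CR\delta^{-2}\log(q/\delta)$, then $Q^k(P)\in\QQ$,
\[
\gamma(Q^k(P)) \ \ge \ 1/8\qquad\text{and}\qquad d\bigl(\bSigma(Q^k(P)),\Gamma\bigr) \ \le \ 80\delta .
\]
\end{Theorem}

\begin{Remark}[The order $\log q$ is sharp]
Suppose that $\Ex(a^\top Y)^4\le\kappa$ for all unit vectors $a$. By the Cauchy--Schwarz inequality, $\Ex\bigl((a^\top Y)^2\|Y\|^2\bigr)\le\kappa q$, so \eqref{eq:UI} holds with $R=\kappa/\delta$. Hence for fixed $\kappa$ and $\alpha$ and a suitable $k\asymp\log q$, the symmetrized estimator is within $O(\sqrt{q/n}\log q)$ of its functional as soon as $n\gtrsim q\log^4q$, uniformly over all such $P$.

No order $k\le\log_2q$ has this property. The equal mixture of $N(0,I)$ and $N(0,e_1e_1^\top)$ has $\kappa=6$, but $Q^k(P)$ gives mass $2^{-k}\ge1/q$ to $\M(\R e_1)$, so the functional does not exist.
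\end{Remark}

The complete $U$-statistic is not needed for these conclusions. One may treat $m$ disjoint blocks of size $k$ as the observations and apply Theorem~\ref{thm:main} with a kernel of order one.

\section{A uniform law of large numbers}\label{sec:ulln}

If $\gamma$ is very small, $\bSigma(Q)$ cannot be estimated accurately. The same is true of a median at which the distribution function $F$ is flat. Nevertheless, $F$ evaluated at the sample median is close to $1/2$ for every continuous $F$. We now give a multivariate counterpart, for general loss functions. Let
\[
\psi(s) \ = \ h\bigl(s/(s_0+s)\bigr),
\]
where $s_0>0$, and $h:[0,1]\to[-K,K]$ has Lipschitz constant $K$. Examples are Tyler's $\psi\equiv q$ with $K=q$, the $t$-functions $\psi(s)=(\nu+q)s/(\nu+s)$ with $K=\nu+q$, and Huber's $\psi(s)=\min(s,s_0)$ with $K=4s_0$. Monotonicity of $\psi$ is not required. With
\[
F_\psi(Q) \ := \ \int\psi(\tr M)\,U\,Q(dM),
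\]
the estimating equation for $\Sigma=BB^\top$ is $F_\psi(\hat Q_B)=I$.

\begin{Theorem}[Uniform convergence]\label{thm:ulln}
For any distribution $Q$ on $\Y$ and $t>0$, with probability at least $1-e^{-t}$,
\[
\sup_{B\ \mathrm{nonsingular}}\ \bigl\|F_\psi(\hat Q_B)-F_\psi(Q_B)\bigr\|_1 \ \le \ CK\sqrt{\frac{q+t}m}.
\]
\end{Theorem}

Suppose that $K=O(q)$ and that $\hat B$ solves the estimating equation. Then the eigenvalues of $F_\psi(Q_{\hat B})$ differ from $1$ by $O_p(\sqrt{kq/n})$ on average, whatever $Q$ is. For comparison, counting parameters as in Diakonikolas et al.\ (2021) leads to $\sqrt{q^2/n}$ when $k=1$.

\begin{Remark}[Sharpness]
Let $k=1$ and $\psi\equiv q$. If $X$ is uniform on $\{e_1,\dots,e_q\}$ and $n\ge q$, multinomial fluctuations show that the bound is attained at $B=I$.

The normalized trace norm cannot be replaced with the operator norm. Let $J$ be uniform on $\{2,\dots,q\}$, and let $X=e_1+e_J$ with probability $1/q$ and $X=e_J$ otherwise. Suppose that $N$ observations are of the first type. Let $B$ be diagonal with $B_{11}=1$, with $B_{jj}=b$ for the indices $j\ge2$ occurring in these $N$ observations, and with $B_{jj}=1/b$ for the other ones. As $b\to\infty$, the $(1,1)$ entry of $F_\psi(\hat Q_B)$ tends to $qN/n$, and that of $F_\psi(Q_B)$ tends to at most $N/(q-1)$. The difference is $1+o_p(1)$ if $q\ll n\ll q^2$.
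\end{Remark}

\section{Auxiliary results and proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:setting}}

The first lemma is a matrix version of Doeblin's argument for Markov chains. What matters later is that its hypothesis is one-sided.

\begin{Lemma}\label{lem:poisson}
Let $Q$ be standardized with $\tau=\tau(Q)<\infty$, and write $H=H_Q$.

\noindent\textbf{(i)} \ If $A$ is symmetric and $HA\preceq\delta I$, then $\lambda_{\max}(A)\le\bar A+2\tau\delta$.

\noindent\textbf{(ii)} \ If $S$ is positive definite, $HS\preceq\delta_1\|S\|I$ and $H(S^{-1})\preceq\delta_2\|S^{-1}\|I$, then
\[
e^{-d(I,S)} \ \ge \ 1-2\tau(\delta_1+\delta_2).
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:poisson}]
Let $\Phi=\Phi_Q$ and $\lambda=\lambda_{\max}(A)$. Then $A-\Phi^\tau A=\sum_{t=0}^{\tau-1}\Phi^tHA\preceq\tau\delta I$. The definition of $\tau$, applied to $\lambda I-A$, gives $\Phi^\tau A\preceq\frac12(\lambda+\bar A)I$. Hence $\lambda\le\frac12(\lambda+\bar A)+\tau\delta$, which is (i).

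For (ii), let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $S$, and set $x_j:=\lambda_j/\lambda_1$, $y_j:=\lambda_q/\lambda_j$. By (i), the $x_j$ have average at least $1-2\tau\delta_1$, and the $y_j$ have average at least $1-2\tau\delta_2$. Since $x_j,y_j\le1$, we have $x_j+y_j\le1+x_jy_j=1+e^{-d(I,S)}$. Now average over $j$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:taugamma}]
We may assume that $Q$ is standardized. For $A\succeq0$ we have $\|A-\bar AI\|_F\le\|A\|_F\le q\bar A$, so $\|\Phi_Q^tA-\bar AI\|\le e^{-\gamma t}q\bar A$. This gives the upper bound. For the lower bound let $\tau<\infty$, and choose $A\in\W_0$ with $H_QA=\gamma A$ and $\lambda_{\max}(A)=1$. Lemma~\ref{lem:poisson}~(i) gives $1\le2\tau\gamma$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Z}]
Write $\Phi=\Phi_Q$, $H=H_Q$, and let $M\sim Q$. For $A\in\W_0$,
\begin{equation}\label{eq:cov}
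\Ex\langle qU-I,A\rangle^2=q\langle A,\Phi A\rangle,\qquad
\Ex\langle Z,A\rangle^2=q\langle A,\Phi H^{-2}A\rangle .
\end{equation}
Since $\Phi$ and $H$ commute, the second quantity lies between $1$ and $\gamma^{-2}$ times the first one. Let $a$ be a unit vector and $A_j$ the orthogonal projection of $ae_j^\top$ onto $\W_0$. Any $W\in\W_0$ satisfies $a^\top W^2a=\sum_j\langle W,A_j\rangle^2$. Therefore
\[
\Ex(qU-I)^2 \ \preceq \ \Ex Z^2 \ \preceq \ \gamma^{-2}\,\Ex(qU-I)^2 .
\]
Moreover $\Ex(qU-I)^2=q^2\Ex U^2-I\preceq(q-1)I$, with equality in the rank one case. If $A$ is a normalized eigenvector of $H$ for the eigenvalue $\gamma$, then \eqref{eq:cov} gives $q(1-\gamma)/\gamma^2\le\Ex\|Z\|_F^2\le qv$. This proves all bounds for $v$.

Now let $P_a:=aa^\top-I/q$. From $H^{-1}=\mathrm{id}+\Phi H^{-1}$, the Cauchy--Schwarz inequality and \eqref{eq:cov},
\[
\langle P_a,H^{-1}P_a\rangle \ \le \ 1+\langle P_a,\Phi H^{-2}P_a\rangle^{1/2}
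\ = \ 1+\bigl(\Ex(a^\top Za)^2/q\bigr)^{1/2} \ \le \ 1+\sqrt{v/q}.
\]
As $H^{-1}$ is positive definite, the same bound holds for $|\langle P_a,H^{-1}P_b\rangle|$ with unit vectors $a,b$. Finally, $a^\top Z(M)a$ is a convex combination of numbers $q\langle P_a,H^{-1}P_b\rangle$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:stab}}

The next lemma bounds the nonlinear map $\Psi$ from both sides by means of the linear map $\Phi_Q$. The second bound is an operator Schwarz inequality in the spirit of Choi (1974).

\begin{Lemma}\label{lem:two}
Let $Q$ be a distribution on $\Y$ such that $F:=\Phi_QI$ is positive definite. For any positive definite $S$,
\[
\Psi(S,Q) \ \preceq \ \Phi_QS\qquad\text{and}\qquad F\,\Psi(S,Q)^{-1}F \ \preceq \ \Phi_Q(S^{-1}).
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:two}]
Let $s:=\tr(S^{-1}U)$. The first claim follows from $1/s\le\tr(SU)$. For the second one, integrate the positive semidefinite block matrix $q\left[\begin{smallmatrix}U/s&U\\U&sU\end{smallmatrix}\right]$ and take the Schur complement of the upper left block $\Psi(S,Q)\succeq\lambda_{\min}(S)F$.
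\end{proof}

To follow the gap through a change of coordinates, we extend \eqref{eq:hess} to matrices $T$ which need not be symmetric:
\[
\EE(T,Q) \ := \ q\int\min_{x\in\R}\tr\bigl((T-xI)U(T-xI)^\top\bigr)\,dQ
\ = \ q\int\bigl(\tr(TUT^\top)-\tr(TU)^2\bigr)\,dQ .
\]

\begin{Lemma}\label{lem:E}
\textbf{(i)} \ If $Q$ is standardized and $\tr(T)=0$, then $\EE(T,Q)\ge\gamma(Q)\|T\|_F^2$.

\noindent\textbf{(ii)} \ Let $Q$ be any distribution on $\Y$ such that $\EE(T,Q)\ge g\|T\|_F^2$ whenever $\tr(T)=0$, and $\|\Phi_QI-I\|<g/2$. Then $Q\in\QQ$ and $\gamma(Q)\ge g\,e^{-d(I,\bSigma(Q))}$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:E}]
Part (i) follows from $\EE(T,Q)=\|T\|_F^2-\langle T_s,\Phi_QT_s\rangle$, where $T_s:=(T+T^\top)/2$.

For (ii), let $\Pi$ be the orthogonal projection onto a space $\V$ of dimension $j\in[1,q-1]$, and let $p:=\tr(\Pi U)\in[0,1]$. Then
\[
q\int p(1-p)\,dQ \ = \ \EE\bigl(\Pi-(j/q)I,Q\bigr) \ \ge \ g\,j(q-j)/q \ \ge \ (g/2)\min(j,q-j).
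\]
The matrix $D:=\Phi_QI-I$ has trace $0$, so $q\int p\,dQ=j+\tr(\Pi D)<j+(g/2)\min(j,q-j)$. Consequently $qQ(\M(\V))\le q\int p^2\,dQ<j$, and $Q\in\QQ$.

Let $S=\bSigma(Q)$, $B=S^{1/2}$, $A\in\W_0$ and $T:=BAB^{-1}$. Since $(A-xI)B^{-1}=B^{-1}(T-xI)$,
\[
\EE(A,Q_B) \ = \ q\int\min_x\frac{\tr\bigl(S^{-1}(T-xI)U(T-xI)^\top\bigr)}{\tr(S^{-1}U)}\,dQ
\ \ge \ e^{-d(I,S)}\EE(T,Q).
\]
It remains to note that $\tr(T)=0$ and $\|T\|_F^2\ge\tr(T^2)=\|A\|_F^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:stab}]
By equivariance let $Q$ be standardized. Lemma~\ref{lem:two} with $F=I$ gives $\Phi_Q\Sigma\succeq(1-\eps)\Sigma$ and $\Phi_Q(\Sigma^{-1})\succeq(1+\eps)^{-1}\Sigma^{-1}$. Hence Lemma~\ref{lem:poisson}~(ii) applies with $\delta_1=\delta_2=\eps$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lin}]
The matrix $N:=\eps I-D$ satisfies $0\preceq N\preceq2\eps I$ and $\tr(N)=\eps q$. Write $\Phi=\Phi_Q$, and let $\tilde\Phi,\tilde H,\tilde\gamma$ refer to $\tilde Q$. Then
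\[
(1+\eps)\tilde\Phi A \ = \ \Phi A+\frac{\tr(AN)}{\tr(N)}\,N .
\]
This shows that $\tilde\Phi I=I$, and that
\begin{equation}\label{eq:tilde}
\|(\Phi-\tilde\Phi)A\|\le3\eps\|A\| \ \ \text{for symmetric} \ A,\qquad
\Phi A\preceq\tilde\Phi A+\eps\|A\|I \ \ \text{for} \ A\succeq0 .
\end{equation}

\emph{Existence.} Lemma~\ref{lem:taugamma} gives $\eps\le\tilde\gamma/40$. If $\tr(T)=0$, then by Lemma~\ref{lem:E}~(i),
\[
\EE(T,Q) \ \ge \ \EE(T,\tilde Q)-\tr(TNT^\top) \ \ge \ (\tilde\gamma-2\eps)\|T\|_F^2 .
\]
So Lemma~\ref{lem:E}~(ii) applies with $g=\tilde\gamma/2$, and $S:=\bSigma(Q)$ exists.

\emph{A first bound.} Since $\Psi(S,Q)=S$, Lemma~\ref{lem:two} says that
\begin{equation}\label{eq:sub}
S \ \preceq \ \Phi S,\qquad (I+D)S^{-1}(I+D) \ \preceq \ \Phi(S^{-1}).
\end{equation}
Here $(I+D)S^{-1}(I+D)\succeq S^{-1}-2\eps\|S^{-1}\|I$. Together with \eqref{eq:tilde} we get $\tilde HS\preceq\eps\|S\|I$ and $\tilde H(S^{-1})\preceq3\eps\|S^{-1}\|I$. Lemma~\ref{lem:poisson}~(ii) yields $e^{-d(I,S)}\ge1-8\tau\eps\ge9/10$. Hence $\gamma(Q)\ge\tilde\gamma/4$ and
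\[
r:=\|\log S\| \ \le \ d(I,S) \ \le \ 16\tau\eps \ \le \ 1/5 .
\]

\emph{Linearization.} Let $X:=S-I$ and $Y:=S^{-1}-I$. Since $x\le e^x-1\le x+x^2$ for $|x|\le1$, and $\tr\log S=0$,
\[
\log S\preceq X,\qquad-\log S\preceq Y,\qquad\|X\|,\|Y\|\le2r,\qquad\bar X,\bar Y\le r^2 .
\]
With $\Phi I=I+D$, the inequalities \eqref{eq:sub} become
\[
X \ \preceq \ D+\Phi X,\qquad D^2+(I+D)Y(I+D) \ \preceq \ -D+\Phi Y .
\]
We drop $D^2$ and use \eqref{eq:tilde} and $\|(I+D)Y(I+D)-Y\|\le3\eps\|Y\|$. This gives $\tilde HX\preceq D+6\eps rI$ and $\tilde HY\preceq-D+12\eps rI$. With $\eta:=\|\tilde HL-D\|$, both $\tilde H(X-L)$ and $\tilde H(Y+L)$ are therefore at most $(\eta+12\eps r)I$. Lemma~\ref{lem:poisson}~(i) bounds $X-L\succeq\log S-L$ and $Y+L\succeq L-\log S$ from above, so
\[
\|\log S-L\| \ \le \ r^2+2\tau(\eta+12\eps r) \ \le \ 2\tau\eta+40\tau\eps\,r .
\]
Now insert $r\le\|L\|+\|\log S-L\|$ and $\eta\le\|H_QL-D\|+3\eps\|L\|$, and use $40\tau\eps\le1/2$.
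\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

As observed by Hoeffding (1963), $\hat Q$ is an average of empirical distributions of $m$ independent observations from $Q$, one for each permutation of the sample. By Jensen's inequality, any bound for the expectation of a convex functional of such an empirical distribution holds for $\hat Q$ as well. The matrix Bernstein inequality (Tropp, 2012, Theorem~6.1) is proved by bounding the expected trace exponential, which is convex. So it takes the following form, in which the moment bound follows by integrating the tail bound.

\begin{Lemma}\label{lem:bern}
Let $w$ map $\Y$ to the symmetric $N\times N$ matrices, with $\int w\,dQ=0$, $\|w\|\le b$ and $\|\int w^2\,dQ\|\le u$. Then $W:=\int w\,d\hat Q$ satisfies
\[
\Pr(\|W\|\ge t)\le2N\exp\Bigl(-\frac{mt^2/2}{u+bt/3}\Bigr),\qquad
\bigl(\Ex\|W\|^p\bigr)^{1/p}\le C\Bigl(\sqrt{\frac{up}m}+\frac{bp}m\Bigr)
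\]
for $t>0$ and $p\ge\max\{1,\log(2N)\}$. The same holds for any $U$-statistic of order $k$ whose kernel has these properties.
\end{Lemma}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Write $\Phi=\Phi_Q$, $H=H_Q$, $\hat\Phi=\Phi_{\hat Q}$, $D=\hat\Phi I-I$ and $\eps_0=\sqrt{q\ell/m}$. Then $HL=D$, and $\eps_0/\gamma\le\Delta\le c$. By Lemma~\ref{lem:Z}, $b:=\sup\|Z\|$ satisfies
\begin{equation}\label{eq:b}
b\ell/m \ \le \ 2\eps_0\sigma .
\end{equation}
We use Lemma~\ref{lem:bern} with $p=2\ell$ four times. By Markov's inequality, each moment bound, multiplied by $e$, holds as a bound for the random variable itself outside an event of probability $e^{-p}\le\alpha/4$.

(a) For $w=qU-I$ we have $\|w\|\le q$ and $\int w^2\,dQ\preceq qI$. Hence $\|D\|\le\eps:=C\eps_0\le1$.

(b) For $w=Z$ we obtain $\|L\|\le C\sigma$ from \eqref{eq:b}.

(c) Let $H_U$ be the self-adjoint operator on $\W_0$ with quadratic form $q(\tr(A^2U)-\tr(AU)^2)\in[0,q\|A\|_F^2]$. Then $H^{-1/2}H_UH^{-1/2}$ is positive semidefinite, has norm at most $q/\gamma$ and mean $\mathrm{id}$. Its second moment therefore has norm at most $q/\gamma$. So its $\hat Q$-mean differs from $\mathrm{id}$ by at most $C(\eps_0/\sqrt\gamma+\eps_0^2/\gamma)\le1/2$. Let $\tilde Q$ be constructed from $\hat Q$ and $\eps$ as in Proposition~\ref{prop:lin}. Since $\tilde Q\ge\hat Q/2$, equation \eqref{eq:hess} and Lemma~\ref{lem:taugamma} give
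\[
\gamma(\tilde Q) \ \ge \ \gamma/4,\qquad\tau:=\tau(\tilde Q) \ \le \ 5\log(2q)/\gamma .
\]

(d) It remains to bound $H_{\hat Q}L-D=-(\hat\Phi-\Phi)L$. With $\Phi_JA:=q\tr(AU_J)U_J$,
\[
(\hat\Phi-\Phi)L \ = \ \binom nk^{-2}\sum_{J,J'}(\Phi_J-\Phi)Z(M_{J'}) \ = \ V_0+V_1,
\]
where $V_0$ collects the disjoint pairs $(J,J')$ and $V_1$ the other ones.

For $G\subset\{1,\dots,n\}$ with $\#G=\lfloor n/2\rfloor$, let $\hat\Phi_G$ be computed from the observations in $G$, and $L_{G^c}$ from the remaining ones. By symmetry, $V_0$ is the average of $(\hat\Phi_G-\Phi)L_{G^c}$ over all $G$, multiplied by a number in $[0,1]$. Each half of the sample contains at least $m/3$ disjoint blocks of size $k$. For fixed $A$, the function $w=q\tr(AU)U-\Phi A$ satisfies $\|w\|\le2q\|A\|$ and $\int w^2\,dQ\preceq q\|A\|^2I$. We apply Lemma~\ref{lem:bern} conditionally on $A=L_{G^c}$, and then to $L_{G^c}$ itself. By Minkowski's inequality, $(\Ex\|V_0\|^p)^{1/p}\le C\eps_0\sigma$. So the fourth event is $\|V_0\|\le C\eps_0\sigma$.

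A given $J$ meets a fraction at most $k^2/n\le k/m$ of all $J'$. Thus $V_1=\binom nk^{-1}\sum_J(\Phi_J-\Phi)A_J$ with matrices satisfying $\|A_J\|\le kb/m$. As $\pm\Phi_JA_J\preceq q\|A_J\|U_J$, it follows from \eqref{eq:b} that
\[
\|V_1\| \ \le \ (kb/m)(\|I+D\|+1) \ \le \ 6(k/\ell)\eps_0\sigma .
\]

On the intersection of the four events, $\tau\eps\le C\Delta\le1/80$. Proposition~\ref{prop:lin} gives $\hat Q\in\QQ$, $\gamma(\hat Q)\ge\gamma/16$ and
\[
\|\log\hat\Sigma-L\| \ \le \ C\,\frac{\log(2q)}\gamma\Bigl(1+\frac k\ell\Bigr)\eps_0\sigma \ \le \ C\Delta\sigma .
\]
Inequality \eqref{eq:rate} follows from $v\le q/\gamma^2$, $m\ge n/(2k)$ and equivariance.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
(i) Choose a unit vector $a$ with $\Ex\|Za\|^2=v$. By Lemma~\ref{lem:Z}, $v\ge q/2$ and $\|Za\|^2\le6qv\le nv$. Hence $\Ex\|La\|^2=v/n$ and $\Ex\|La\|^4\le4(v/n)^2$. The Paley--Zygmund inequality gives $\Pr(\|L\|\ge\frac12\sqrt{v/n})\ge9/64$. By Theorem~\ref{thm:main} with $\alpha=1/40$, the remainder $\|\log\hat\Sigma-L\|$ is at most $\frac14\sqrt{v/n}$ with probability at least $39/40$.

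(ii) Let $\beta:=4\gamma\le1/4$. Under $P_0$, let $J$ be uniform on $\{1,\dots,q\}$, let $p_i:=(1-\beta)1_{[J=i]}+\beta/q$, and let $X$ have coordinates $\pm\sqrt{p_i}$ with independent random signs. Then $Q^1(P_0)$ is standardized. Its operator $\Phi$ multiplies traceless diagonal matrices by $(1-\beta)^2$, and off-diagonal matrices by $2q\Ex(p_1p_2)=2\beta(2-\beta)/q\le1/2$. So its gap is at least $\beta$, and it belongs to $\QQ$ by Lemma~\ref{lem:E}.

Let $\delta:=\min\{\beta/8,\sqrt{(q-1)\log(q)/n}\}$. Note that $J$ is a function of $X$. For $1\le j\le q$, define $P_j$ by
\[
\frac{dP_j}{dP_0} \ = \ f_j \ := \ 1+\delta\,\frac{q1_{[J=j]}-1}{q-1} \ \in \ [1/2,3/2].
\]
For $Q=Q^1(P_j)$ we have $\|\Phi_QI-I\|=\delta(1-\beta)$, so Lemma~\ref{lem:E}~(ii) applies with $g=\beta/2$.

We look for a solution $S=I+(s-1)e_je_j^\top$ of \eqref{eq:fp}. By symmetry, $S^{-1/2}\Psi(S,Q)S^{-1/2}$ is diagonal with trace $q$, and its entries other than the $j$-th one coincide. So we only need the $j$-th entry to equal $1$. With $p=p_j$, this condition is
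\[
q\,\Ex_j\frac{(s-1)p(1-p)}{p+s(1-p)} \ = \ q\,\Ex_jp-1 \ = \ \delta(1-\beta).
\]
For $s\ge1$ the left-hand side lies between $(s-1)V/s$ and $(s-1)V$, where $V:=q\Ex_jp(1-p)$. Under $P_0$, the corresponding quantity is $\beta(2-\beta)(1-1/q)$, so $\beta/4\le V\le3\beta$. Hence there is a solution $s\in[1+\delta/(4\beta),2]$. Consequently
\[
\gamma(Q^1(P_j)) \ \ge \ \beta/4=\gamma,\qquad d\bigl(I,\bSigma(Q^1(P_j))\bigr) \ \ge \ \delta/(8\beta).
\]

Since $\Ex_0f_if_j\le1+1_{[i=j]}\delta^2/(q-1)$, the $\chi^2$-divergence of $q^{-1}\sum_{j\ge1}P_j^{\otimes n}$ from $P_0^{\otimes n}$ is at most $q^{-1}\exp(n\delta^2/(q-1))\le1$. Their total variation distance is thus at most $1/2$. By the triangle inequality for $d$, under one of $P_0,\dots,P_q$ the error of $\check\Sigma$ is at least $\delta/(16\beta)$ with probability at least $1/4$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:conf}]
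By equivariance let $Q$ be standardized. The tail bound in Lemma~\ref{lem:bern} with $w=qU-I$ and $b=u=q$ shows that $\|\Psi(I,\hat Q)-I\|\le\eps_\alpha$ with probability at least $1-\alpha$. On this event, if $\hat Q\in\QQ$, apply Theorem~\ref{thm:stab} to $\hat Q$ and $\Sigma=I$, and then Lemma~\ref{lem:taugamma}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:symm}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:symm}]
We may assume that $\mu=0$ and $\Gamma=I$. Let $Q=Q^k(P)$, and let $M$ be the sample covariance matrix of $X_1,\dots,X_k$. With $\chi_i:=1_{[\|X_i\|^2\le Rq]}$,
\[
\Ex M=I,\qquad M \ \succeq \ M':=\binom k2^{-1}\sum_{i<j}N_{ij},\qquad
N_{ij}:=\tfrac12\chi_i\chi_j(X_i-X_j)(X_i-X_j)^\top .
\]
Taking the trace in \eqref{eq:UI} gives $\Pr(\chi_1=0)\le\delta$. By the Cauchy--Schwarz inequality, $z:=\Ex(\chi_1X_1)=-\Ex((1-\chi_1)X_1)$ has norm at most $\delta$. Therefore
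\[
\Ex N_{12} \ = \ \Ex(\chi_1)\,\Ex(\chi_1X_1X_1^\top)-zz^\top \ \succeq \ (1-2\delta)I .
\]

We first bound $\Phi_QI=q\Ex(M/\tr M)$ from above. We have $0\le\tr N_{12}\le2Rq$ and $\Ex(\tr N_{12})^2\le2Rq^2$. Lemma~\ref{lem:bern}, applied to the scalar $U$-statistic $\tr M'$, gives
\[
\Pr\bigl(\tr M<(1-3\delta)q\bigr) \ \le \ 2\exp\bigl(-\lfloor k/2\rfloor\delta^2/(6R)\bigr) \ \le \ \delta/q .
\]
Hence $\Phi_QI\preceq\bigl((1-3\delta)^{-1}+\delta\bigr)I\preceq(1+5\delta)I$.

For lower bounds we use $\tr M\le(k-1)^{-1}\sum_i\|X_i\|^2$. If $j\in\{2,4\}$ and $\chi_1=\dots=\chi_j=1$, then
\[
\Ex(\tr M\,|\,X_1,\dots,X_j) \ \le \ \bigl(1+4R/(k-1)\bigr)q \ \le \ (1+\delta)q .
\]
The conditional Jensen inequality with $j=2$ yields
\[
\Phi_QI \ \succeq \ q\,\Ex\frac{N_{12}}{\tr M} \ \succeq \ \frac{1-2\delta}{1+\delta}\,I .
\]
For $A\succeq0$ we expand $\tr(AM')M'$ and keep only the terms with disjoint index pairs, which make up a fraction at least $1-4/k$. With $j=4$ this gives
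\[
\Phi_QA \ \succeq \ \Bigl(1-\frac4k\Bigr)q\,\Ex\frac{\tr(AN_{12})N_{34}}{(\tr M)^2}
\ \succeq \ \Bigl(1-\frac4k\Bigr)\Bigl(\frac{1-2\delta}{1+\delta}\Bigr)^2\bar A\,I \ \succeq \ \frac34\,\bar A\,I .
\]
So Proposition~\ref{prop:lin} applies with $\eps=5\delta\le1/80$ and $\tau(\tilde Q)=1$. By Lemma~\ref{lem:taugamma}, $\gamma(\tilde Q)\ge1/2$, and all claims follow.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ulln}}

Fix $M_1,\dots,M_m\in\Y$ and independent random signs $\xi_i$. For $f:\Y\to\R$ let
\[
\xi(f):=\frac1m\sum_i\xi_if(M_i),\qquad\|f\|_m^2:=\frac1m\sum_if(M_i)^2 .
\]
Let $\mathcal R_q$ be the class of ratios $r(M)=\tr(AM)/\tr(SM)$ with $S$ positive definite and $0\preceq A\preceq S$.

\begin{Lemma}\label{lem:rad}
$\Ex\sup_{r\in\mathcal R_q}|\xi(r)|\le C\sqrt{q/m}$.
\end{Lemma}

The proof replaces the matrices $A$ and $S$ with a few Gaussian vectors, as in the rounding of Goemans and Williamson (1995). The resulting bias is removed by antithetic differences, a device from multilevel Monte Carlo methods (Giles, 2015).

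\begin{proof}[\bf Proof of Lemma~\ref{lem:rad}]
Let $\mathcal F_N$ consist of the functions
\[
M \ \mapsto \ \frac{\sum_{j=1}^Na_j^\top Ma_j}{\sum_{j=1}^N(a_j^\top Ma_j+b_j^\top Mb_j)} \ \in \ [0,1],\qquad a_j,b_j\in\R^q,
\]
with $0/0:=0$. Whether such a function exceeds a given level at a given $M$ is decided by the signs of two quadratic polynomials in $2Nq$ variables. By Warren (1968), $s\ge p$ quadratic polynomials in $p$ variables have at most $(Cs/p)^p$ sign patterns. So $\mathcal F_N$ is a VC-subgraph class of index at most $CNq$. Its entropy for $\|\cdot\|_m$ at radius $u\le1$ is therefore at most $CNq\log(2/u)$ (van der Vaart and Wellner, 1996, Theorem~2.6.7). The same bound holds for
\[
\mathcal G_N \ := \ \{f-(f'+f'')/2:f\in\mathcal F_{2N},\ f',f''\in\mathcal F_N\},
\]
which contains $0$. Dudley's entropy integral gives $\Ex\sup_{f\in\mathcal F_1}|\xi(f)|\le C\sqrt{q/m}$ and
\[
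\Ex\sup_{g\in\mathcal G_N,\ \|g\|_m\le u}|\xi(g)| \ \le \ Cu^{3/4}\sqrt{Nq/m}\quad\text{for} \ 0<u\le1 .
\]
Summation over the shells $2^{-j-1}<\|g\|_m\le2^{-j}$, $j\ge0$, shows that
\begin{equation}\label{eq:peel}
\Xi_N:=\sup_{g\in\mathcal G_N,\ \|g\|_m>0}\frac{|\xi(g)|}{\|g\|_m^{2/3}}
\qquad\text{satisfies}\qquad\Ex\,\Xi_N\le C\sqrt{Nq/m}.
\end{equation}

Now fix $r\in\mathcal R_q$. Let $a_j\sim N(0,A)$ and $b_j\sim N(0,S-A)$ be independent, and let $\Ex'$ denote expectation over these vectors. Let $f_N\in\mathcal F_N$ be built from the indices $1,\dots,N$, and $f_N'$ from the indices $N+1,\dots,2N$. Set $g_N:=f_{2N}-(f_N+f_N')/2\in\mathcal G_N$.

We evaluate these functions at a fixed $M$, which we may scale so that $\tr(SM)=1$. Then $f_N=Y/T$, where $Y$ and $T>0$ are averages of $N$ independent terms with means $r$ and $1$. Each term is a combination of $\chi_1^2$ variables with nonnegative weights summing to at most one, so its fourth moment is at most $105$. Thus $Y-r$, $T-1$ and
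\[
f_N-r \ = \ f_N(1-T)+(Y-r)
\]
have $L^4$-norms at most $C/\sqrt N$. Let $T'$ be the denominator of $f_N'$ and $x:=(T-T')/(T+T')$. Then $g_N=(f_N-f_N')x/2$. From $2x=T-T'+x(2-T-T')$ and $|x|\le1$ we get $|x|\le|T-1|+|T'-1|$. Hence $\Ex'g_N(M)^2\le C/N^2$ for every $M$, and $\Ex'\|g_N\|_m^{2/3}\le CN^{-2/3}$.

Since $\Ex'g_N=\Ex'f_{2N}-\Ex'f_N$ and $\Ex'f_N\to r$ pointwise, we have $r=\Ex'f_1+\sum_N\Ex'g_N$, where $N$ runs through $1,2,4,\dots$ Therefore
\[
|\xi(r)| \ \le \ \sup_{f\in\mathcal F_1}|\xi(f)|+C\sum_NN^{-2/3}\,\Xi_N .
\]
The right-hand side does not depend on $r$. By \eqref{eq:peel} and $\sum_NN^{-1/6}<\infty$, its expectation is at most $C\sqrt{q/m}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ulln}]
By duality of the trace and operator norms, the supremum in question is at most $\sup_f|\int f\,d(\hat Q-Q)|$, taken over the functions
\[
f(M) \ = \ h\Bigl(\frac{\tr(SM)}{s_0+\tr(SM)}\Bigr)\,\frac{\tr(AM)}{\tr(SM)},\qquad S=(BB^\top)^{-1},\quad-S\preceq A\preceq S .
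\]
The second factor equals $2r(M)-1$ with $r\in\mathcal R_q$. The argument of $h$ equals $r'(M\oplus1)$, where $r'\in\mathcal R_{q+1}$ is defined by the matrices $S\oplus0\preceq S\oplus s_0$. We apply the contraction principle (Ledoux and Talagrand, 1991, Theorem~4.12), first to $(h-h(0))/K$ and then to the squares in $4xy=(x+y)^2-(x-y)^2$. Together with Lemma~\ref{lem:rad}, this gives $\Ex\sup_f|\xi(f)|\le CK\sqrt{q/m}$.

Let $\Xi:=\sup_f|\int f\,d(\hat Q-Q)|$. If $\hat Q$ is the empirical distribution of $m$ independent observations, then symmetrization, $|f|\le K$ and the bounded differences inequality yield
\[
\Ex e^{\theta\Xi} \ \le \ \exp\bigl(\theta CK\sqrt{q/m}+\theta^2K^2/(2m)\bigr)\quad\text{for} \ \theta>0 .
\]
As $e^{\theta\Xi}$ is convex in $\hat Q$, Hoeffding's representation extends this bound to any order $k$. Markov's inequality completes the proof.
\end{proof}

\section*{List of notation and assumptions}

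\paragraph{Distributions}
$Q$ is the law of $M(X_1,\dots,X_k)$ on $\Y$, $\hat Q$ is the corresponding $U$-statistic, and $m=\lfloor n/k\rfloor$. The set $\QQ$ consists of all $Q$ for which $\bSigma(Q)$ is well defined, and $\hat\Sigma=\bSigma(\hat Q)$.

\paragraph{Operators}
With $U=M/\tr(M)$, $\Phi_QA=q\int\tr(AU)U\,dQ$ and $H_Q=\mathrm{id}-\Phi_Q$. A distribution is standardized if $\Phi_QI=I$.

\paragraph{Characteristics of a standardized distribution}
$\gamma(Q)$ is the smallest eigenvalue of $H_Q$ on $\W_0$, and $\tau(Q)$ is the mixing time of $\Phi_Q$. Further, $Z=H_Q^{-1}(qU-I)$ and $v(Q)=\|\int Z^2\,dQ\|$.

\end{document}
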